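# Why Low Logit Rank Suffices for Every Hidden Markov Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Theoretical work on language models uses two notions of low rank. In a hidden Markov model (HMM), the *probabilities* follow a linear recursion. In a model of low logit rank, the *logits* do. We determine whether the second class contains the first without an exponential loss in dimension. We show that (i) every HMM with $N$ states and $S$ tokens is within total variation distance $\eta$, on sequences of length $K$, of a model of logit rank $\exp(O(\log^2 K\,\log^3(NSK/\eta)))$, and (ii) rank $K^{\Omega(1)}$ can be necessary even when $N=O(\log K)$. The upper bound needs no determinism, mixing, or observability. Its proof rewrites a particle filter so that every nonlinear step is a deterministic selection, which commutes with the readout. The construction also gives a time-invariant predictor of horizon-independent dimension, and it extends to action-controlled HMMs.

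## 1. Introduction

A language model assigns a next-token distribution to every history. Since there are exponentially many histories, theoretical analyses assume some low-dimensional structure. The classical choice is the hidden Markov model, for which the matrix of probabilities, indexed by pasts and futures, has low rank. This property underlies algorithms that learn from conditional samples (Mahajan et al., 2023; Liu & Moitra, 2025).

A recent alternative is *low logit rank*. Golowich, Liu, and Shetty (2025a; 2025b) observe that the corresponding matrix of logits is approximately low rank for modern language models, and they derive learning guarantees from this property. They also show that logit rank $H$ is equivalent to being generated by an *input-switched affine network* (ISAN; Foerster et al., 2017). This is an $H$-dimensional linear recurrent memory followed by a linear map and a softmax.

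Their expressivity results cover state space layers, copying, and noisy parity. They leave undecided whether the new class contains the classical one: **does every HMM have low logit rank, up to a small error in total variation?** The obstacle is that the logits of an HMM are built from $K$ nested log-sum-exp operations, while an ISAN may apply no nonlinearity before its softmax. To our knowledge, every previous construction for arbitrary HMMs has dimension exponential in $N$ or in $K$. We prove two results:

1. Every HMM is $\eta$-close in total variation to an ISAN of quasi-polynomial dimension (Theorem 5.3). A single recursion serves all time steps, and the error is measured on the entire sequence.
2. Some binary HMM with $O(\log K)$ states requires dimension $K^{\Omega(1)}$ at error $1/2$ (Theorem 6.1). For $N,S,1/\eta\le K$, the logarithm of the worst-case dimension is therefore $(\log K)^{\Theta(1)}$.

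Our question is motivated by an observation of Zhao, Eberhard, Khammassi, Sayed, and Muehlebach (2026), made in the context of reinforcement learning. When the transition matrix is a permutation, the logarithm commutes with it, and the Bayes filter becomes linear in logit space. We use an analogous identity without any assumption on the model. We make the *computation* deterministic, through a construction that we call the **Resampled Logit Filter (RLF)**.

The results have three further consequences:

1. Up to a quasi-polynomial overhead, low logit rank is strictly more expressive than the HMM class (Remark 5.4).
2. For average one-step error $\eta$, a time-invariant memory of dimension quasi-polynomial in $1/\eta$ suffices (Corollary 5.5). The general window-based bound is exponential in $1/\eta^2$.
3. The belief of any action-controlled HMM is approximated by the softmax of a linear memory whose dimension does not depend on the numbers of actions and observations (Theorem 5.6).

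## 2. Related Work

We review existing ways to simulate an HMM with a recurrent model, and then the tools on which our proof draws.

The closest work is Zhao et al. (2026). They reproduce the log-belief exactly under deterministic transitions, and obtain the optimal order of state-decoding error under nearly deterministic ones. Svete & Cotterell (2023) characterize Heaviside recurrent language models by deterministic probabilistic automata. Svete et al. (2024) simulate nondeterministic automata, but place a nonlinear map between the hidden state and the softmax. Such a map can take the logarithm of the forward recursion, and it is excluded by the definition of logit rank. Z. Zhao et al. (2026) compare probability-space and logit-space outputs for HMMs.

Any finite-state predictor becomes an ISAN under one-hot encoding. Storing a discretized belief in this way costs a dimension exponential in $N$, and storing the last $\ell$ tokens costs $S^\ell$. Sharan et al. (2018) show that $\ell=O(\eta^{-2}\log N)$ gives *average one-step* error $\eta$ for any HMM. This does not give small total variation error on the whole sequence. Golowich, Moitra, and Rohatgi (2023) obtain logarithmic windows under an observability assumption. We obtain a quasi-polynomial dimension with no such assumption.

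Merging particle systems along a binary tree is the idea of divide-and-conquer sequential Monte Carlo (Lindsten et al., 2017; Corenflos et al., 2022). Estimating a count by geometric subsampling goes back to Flajolet & Martin (1985). Turning such tests into polynomials that are exact with high probability is the probabilistic polynomial method (Beigel et al., 1991; Tarui, 1993; Aspnes et al., 1994), whose connection with matrix rank is developed by Alman & Williams (2017). Composing these polynomials multiplies their degrees, which gives an exponential dimension for a computation of depth $\log K$. Our contribution is a form of resampling for which the degrees add.

## 3. Preliminaries

### 3.1 Notation

We write $[n]=\{1,\dots,n\}$ and use $u_i$ for canonical basis vectors. For a vector or matrix, $|\cdot|$ is the sum of the absolute values of its entries. The letter $C$ denotes an absolute constant that may change between statements. For nonzero, nonnegative vectors $a,b$, the triangle inequality gives

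$$
\mathrm{TV}\Big(\frac a{|a|},\frac b{|b|}\Big)\le \frac{|a-b|+\big||a|-|b|\big|}{2|a|}\le\frac{|a-b|}{|a|}. \tag{1}
$$

### 3.2 Linear Recurrent Memory

A linear recurrent memory of dimension $H$ reads letters $o_1,o_2,\dots$ and updates

$$
z_k=A_k(o_k)\,z_{k-1}\in\mathbb R^H .
$$

Its output is $\mathrm{softmax}(W_kz_k)$ for a matrix $W_k$. When the letters are tokens and this output is the law of the next token, the model is an ISAN. Its logit rank is at most $H$ (Golowich et al., 2025a).

**Definition 3.1 (Width).** A real function $F$ of the letters in an interval $\{i,\dots,j\}$ has *width* at most $H$ if

$$F(o_{i:j})=X_i(o_i)\cdots X_j(o_j),$$

where all matrices have at most $H$ rows and columns, the first has one row, and the last has one column.

We use two properties of width:

- **Sums.** For functions on the same interval, the width of the sum is at most the sum of the widths. This follows by using block-diagonal matrices.
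- **Concatenation.** For functions on adjacent intervals, the width of the product is at most the larger width. This follows by writing one matrix product after the other.

### 3.3 HMMs

We define the action-controlled model, of which an HMM is the case with a single action. At step $k$, an action $a_k$ is chosen from a finite set. Given the hidden state $x\in[N]$, the model emits $y\in\mathcal Y_k$ and moves to $x'$ with probability $G_k(a_k,y)[x,x']$. This includes the usual description by a transition matrix and an emission matrix. We call $o_k=(a_k,y_k)$ a *letter*. Unless stated otherwise, $\mathcal Y_k=[S]$.

We absorb the initial law $\pi_0$ by replacing the first row of $G_1$ with $\pi_0^\top G_1$ and the other rows with zero. The construction uses only the following properties:

$$
G_k\ge0,\qquad \sum_{y,x'}G_k(a,y)[x,x']\le1\ \ \text{for all }a,x,\qquad G_1\text{ vanishes outside its first row}. \tag{2}
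$$

The likelihood is $p(o_{1:k})=|G_1(o_1)\cdots G_k(o_k)|$.

A *policy* $\sigma$ on an interval gives the law of each action as a function of the earlier letters in that interval. We write $\sigma(o)$ for the product of these action probabilities along a word $o$. Under $\sigma$, the word $o_{1:k}$ has probability $\sigma(o_{1:k})\,p(o_{1:k})$. The *belief* $\alpha_k$ is the conditional law of the state after step $k$, given $o_{1:k}$.

### 3.4 Logit-Space Filtering

The logarithm of the forward vector obeys $w_k=\log\big(G_k(o_k)^\top\exp(w_{k-1})\big)$. This recursion is nonlinear because the logarithm does not commute with a weighted sum. However, if $(\varphi_s)_s$ is a canonical basis vector, then for *every* function $f$,

$$
f\Big(\sum_s\varphi_s\,g_s\Big)=\sum_s\varphi_s\,f(g_s). \tag{3}
$$

Zhao et al. (2026, Section 4) use this identity with $f=\log$ and $\varphi$ a row of a permutation matrix. We will take $f$ to be a polynomial and let $\varphi$ depend on the data.

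## 4. Deterministic Selections

This section identifies a class of nonlinear computations that a linear memory reproduces exactly, provided that all their selections are deterministic.

**Definition 4.1 (Merge Tree).** A *merge tree* with state dimension $d$ and degree $D$ is a binary tree whose leaves are the positions $1,\dots,k$ in order. It is equipped with:

- at each leaf $t$, a map $o_t\mapsto\xi_t(o_t)\in\mathbb R^d$;
- at each internal node $v$, finitely many *merge maps* $g_{v,s}:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$, whose coordinates are polynomials of degree at most one in each argument;
- for each merge map, a *selector* $\varphi_{v,s}:\mathbb R^d\times\mathbb R^d\to\mathbb R$, which is a polynomial of degree at most $D$ in each argument.

A leaf is *deterministic* on every word. An internal node $v$ with children $v_1,v_2$ is deterministic on a word if both children are, and $(\varphi_{v,s}(\xi_{v_1},\xi_{v_2}))_s$ is a canonical basis vector $u_{s^\star}$. Its state is then $\xi_v=g_{v,s^\star}(\xi_{v_1},\xi_{v_2})$.

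**Theorem 4.2.** *Let $v$ be a node of height at most $h$ in a merge tree, and let $f$ be a polynomial of degree at most $r$ on $\mathbb R^d$. There is a function $\Lambda_v[f]$ of the letters below $v$, of width at most*

$$
(d+1)^{h(r+hD)},
$$

*that equals $f(\xi_v)$ on every word on which $v$ is deterministic.*

*Proof.* We use induction on $h$. At a leaf, $f(\xi_t(o_t))$ has width one. At an internal node, expand

$$
\sum_s\varphi_{v,s}(\xi,\xi')\,f\big(g_{v,s}(\xi,\xi')\big)=\sum_j f_j(\xi)\,f'_j(\xi'), \tag{4}
$$

where the $f_j$ are distinct monomials. The left side has degree at most $r+D$ in each argument. Hence there are at most $(d+1)^{r+D}$ terms, and all $f_j,f_j'$ have degree at most $r+D$. Define

$$
\Lambda_v[f]\triangleq\sum_j\Lambda_{v_1}[f_j]\;\Lambda_{v_2}[f'_j].
$$

By the induction hypothesis and the two properties of width, this function has width at most

$$
(d+1)^{r+D}\,(d+1)^{(h-1)(r+D+(h-1)D)}\le(d+1)^{h(r+hD)}.
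$$

If $v$ is deterministic on the word, then

$$
\Lambda_v[f]\overset{(a)}=\sum_jf_j(\xi_{v_1})f'_j(\xi_{v_2})
\overset{(b)}=\sum_s\varphi_{v,s}(\xi_{v_1},\xi_{v_2})\,f\big(g_{v,s}(\xi_{v_1},\xi_{v_2})\big)
\overset{(c)}=f(\xi_v),
$$

where $(a)$ is the induction hypothesis, $(b)$ is (4), and $(c)$ is (3). ∎

**Remark 4.3.** Substituting $\sum_s\varphi_{v,s}g_{v,s}$ directly into $f$ would multiply the degree by $D+1$ at each level. Identity (3) moves the selectors outside $f$, so the degree increases only by $D$. For $h\approx\log_2K$, this is the difference between an exponential and a quasi-polynomial width.

## 5. General Transitions

We now construct a random merge tree that approximates the log-likelihood of an arbitrary model and is deterministic with high probability. We apply it first to next-token prediction and then to belief tracking.

### 5.1 Linear Filters for HMMs

**Parameters.** Fix $\zeta\in(0,1/2)$ and set

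$$
m=\lceil (N/\zeta)^2\rceil,\qquad B=6\kappa m,\qquad J=\lceil2\log_2B\rceil,\qquad M=\lceil B^2/\zeta\rceil,
$$

where $\kappa\ge2$ is the least integer for which

$$
2(J+1)e^{-\kappa/35}\le\zeta/2. \tag{5}
$$

Since $J$ grows only logarithmically with $\kappa$, all of $\kappa$, $J$, and $\log M$ are $O(\log(N/\zeta))$.

**Probes.** Resampling requires the approximate number of available particles. We obtain it from polynomials of low degree.

A *probe* on a finite set $\Omega$ consists of independent uniform variables $U_\omega\in[0,1]$, $\omega\in\Omega$. For $b\in\mathbb R^\Omega$, define the linear forms

$$
n_s(b)\triangleq\sum_{\omega}b_\omega\,\mathbb I\{U_\omega\le2^{-s}\},\qquad s=0,\dots,J.
$$

Let $\chi$ be the polynomial of degree at most $5\kappa$ that equals $1$ on $\{0,\dots,\kappa-1\}$ and $0$ on $\{\kappa,\dots,5\kappa\}$. Set

$$
\varphi_0\triangleq\prod_{i=1}^J\chi(n_i),\qquad
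\varphi_s\triangleq\big(1-\chi(n_s)\big)\prod_{i=s+1}^J\chi(n_i)\quad(1\le s\le J). \tag{6}
$$

These polynomials have degree at most $D\triangleq5\kappa J$. We call the probe *accurate* on $b\in\{0,1\}^\Omega$ if $(\varphi_s(b))_s$ is a canonical basis vector $u_{s^\star}$ and

$$
|b|\le4\kappa2^{s^\star},\qquad\text{and}\qquad |b|\ge\tfrac12\kappa2^{s^\star}\ \text{ if }s^\star\ge1. \tag{7}
$$

**Lemma 5.1.** *For each fixed $b\in\{0,1\}^\Omega$ with $|b|\le2^J$, the probe is accurate on $b$ with probability at least $1-2Je^{-\kappa/35}$.*

*Proof.* See Appendix A.2. ∎

**Resampled Logit Filter.** Fix a length $k$ and a binary tree of height $h=\lceil\log_2k\rceil$ over the positions $1,\dots,k$. A *particle* is a triple in $\mathcal T=[N]\times[N]\times[M]$, consisting of a start state, an end state, and a label.

The state of a node is $\xi=(w,c)\in\mathbb R\times\mathbb R^{\mathcal T}$. The vector $c$ counts particles, and $w$ is their common log-weight. Thus $d=1+N^2M$. The state represents the matrix

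$$
\mathsf G(w,c)[x,x']\triangleq e^w\sum_{j\in[M]}c(x,x',j).
$$

A state is *valid* if $c\in\{0,1\}^{\mathcal T}$ and $|c|\le B$. All random choices below are independent. They are made once and then used for every input word.

*Leaves.* For each position $t$ and each letter $o$ with $G_t(o)\ne0$, draw $m$ independent pairs $(x,x')$ from the distribution $G_t(o)/|G_t(o)|$. Give them the labels $1,\dots,m$, and set $w=\log(|G_t(o)|/m)$. If $G_t(o)=0$, set $\xi=0$. These states are valid.

*Internal nodes.* Let $\Omega$ be the set of pairs $(\tau,\tau')\in\mathcal T^2$ such that $\tau$ ends where $\tau'$ starts. For child states $(w,c)$ and $(w',c')$, put

$$b_{(\tau,\tau')}=c(\tau)\,c'(\tau').$$

Each node draws its own probe on $\Omega$. For every $\omega=(\tau,\tau')\in\Omega$, it also draws a uniform $V_\omega\in[0,1]$ and a uniform label $j_\omega\in[M]$. Let $\mathrm{join}(\omega)$ be the particle with the start of $\tau$, the end of $\tau'$, and the label $j_\omega$.

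The selectors are $\varphi_s(b)$ from (6). With $\rho_s=\min\{1,m2^{-s}\}$, the merge maps are

$$
g_s\big((w,c),(w',c')\big)\triangleq\Big(w+w'-\log\rho_s,\ \ \sum_{\omega\in\Omega}b_\omega\,\mathbb I\{V_\omega\le\rho_s\}\,u_{\mathrm{join}(\omega)}\Big). \tag{8}
$$

In words, the node joins all compatible pairs of particles, keeps each with probability $\rho_s$, and compensates in the log-weight. For fixed $s$, the log-weights add and the counts are bilinear. The construction is therefore a merge tree of degree $D$.

*Readout.* It remains to take the logarithm of the number of particles at the root. Let

$$\Gamma=k(\log N+J)+\log\Big(\zeta^{-1}\prod_{t\le k}\#\mathcal Y_t\Big).$$

Let $\psi_0$ be the polynomial of degree at most $4\kappa$ with $\psi_0(0)=-\Gamma$ and $\psi_0(n)=\log n$ for $n\in[4\kappa]$. For $s\ge1$, let

$$
\psi_s(n)\triangleq\log(4\kappa2^s)-\sum_{i=1}^{5\kappa}\frac1i\Big(1-\frac n{4\kappa2^s}\Big)^i .
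$$

Using one more probe, this time on $\mathcal T$, define

$$
f(w,c)\triangleq\sum_{s=0}^J\varphi_s(c)\big(w+\psi_s(n_0(c))\big). \tag{9}
$$

The **RLF** of length $k$ is the function $F_k\triangleq\Lambda_{\rm root}[f]$ given by Theorem 4.2.

We say that a leaf always *succeeds*. An internal node succeeds on a word if both children succeed, its probe is accurate on $b$, and its resulting state is valid. Let $\mathcal E(o)$ be the event that, on the word $o$, the root succeeds and the readout probe is accurate on the root's count vector.

**Main Results.** The next lemma collects the properties of the RLF. Its probabilities and expectations refer to the random choices in the construction.

**Lemma 5.2.** *Under (2), the following hold.*

1. *The width of $F_k$ is at most $\exp\big(C\log^2(2k)\log^3(N/\zeta)\big)$.*
2. *For every word $o$ of length $k$, $\ \mathbb P[\mathcal E(o)^c]\le k\zeta$.*
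3. *For every policy $\sigma$,*
$$
\sum_o\sigma(o)\,\mathbb E\Big[\mathbb I_{\mathcal E(o)}\,\big|e^{F_k(o)}-p(o)\big|\Big]\le4kN\zeta .
$$

*Proof.* See Appendix A.1. ∎

**Theorem 5.3.** *Let $P$ be the law of $K$ tokens from any HMM with $N$ states and $S$ tokens, and let $\eta\in(0,1)$. There is an ISAN $Q$ of dimension*

$$
H\le\exp\Big(C\log^2(2K)\,\log^3\frac{2NSK}\eta\Big)
$$

*such that*

$$
\mathrm{TV}(P,Q)\le\sum_{k=1}^K\mathbb E_{y\sim P}\,\mathrm{TV}\big(P(\cdot\mid y_{1:k-1}),\,Q(\cdot\mid y_{1:k-1})\big)\le\eta. \tag{10}
$$

*Proof.* Take $\zeta=\eta/(5K^2NS)$ and construct $F_1,\dots,F_K$. Define

$$Q(y_k\mid y_{1:k-1})\propto\exp F_k(y_{1:k}).$$

Write $F_k=X_1(y_1)\cdots X_k(y_k)$ as in Definition 3.1. The partial product $X_1(y_1)\cdots X_{k-1}(y_{k-1})$ is computed by a linear recursion. The logit of each candidate token $y$ is its product with the column $X_k(y)$, which is a linear readout. Running these recursions side by side for $k=1,\dots,K$ shows that $Q$ is an ISAN. Its dimension is at most $K$ times the bound in Lemma 5.2(1), as claimed.

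The first inequality in (10) follows by coupling the two processes optimally at each step until they first differ.

For the second, let $\Delta_k$ be the $k$-th summand. For a history $\bar y\in[S]^{k-1}$, let $\mathcal E'(\bar y)=\bigcap_{y}\mathcal E(\bar yy)$. Averaging over the construction gives

$$
\begin{aligned}
\mathbb E\,\Delta_k
&\overset{(a)}\le\sum_{\bar y}p(\bar y)\,\mathbb P[\mathcal E'(\bar y)^c]
+\sum_{\bar y,y}\mathbb E\Big[\mathbb I_{\mathcal E(\bar yy)}\big|e^{F_k(\bar yy)}-p(\bar yy)\big|\Big]\\
&\overset{(b)}\le Sk\zeta+4kN\zeta\ \le\ \eta/K .
\end{aligned} \tag{11}
$$

In $(a)$, we bound the distance by $1$ outside $\mathcal E'(\bar y)$ and apply (1) on $\mathcal E'(\bar y)$. Step $(b)$ uses Lemma 5.2 and a union bound over the $S$ tokens. Hence some realization of the construction has $\sum_k\Delta_k\le\eta$. ∎

**Remark 5.4.** No converse holds. Consider a uniform $n$-bit string followed by a copy of itself. An ISAN of dimension $n+1$ approximates this law arbitrarily well, by storing the bits and using large logits (cf. Golowich et al., 2025a). Under an $N$-state HMM, the two halves have joint law $\sum_x\lambda_x\,\mu_x\otimes\nu_x$. Its overlap with the copying law is at most

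$$
2^{-n/2}\sum_x\sqrt{\lambda_x}\sum_{y\in\{0,1\}^n}\sqrt{\mu_x(y)\nu_x(y)}\le\sqrt{N2^{-n}} .
$$

Error $1/2$ therefore requires $N\ge2^{n-2}$.

Combining Theorem 5.3 with the information argument of Sharan et al. (2018) removes the dependence on the horizon.

**Corollary 5.5.** *Consider a time-homogeneous HMM with $N\ge2$, and let $K=\lceil2\eta^{-2}\log N\rceil$. There is an ISAN whose matrices do not depend on time, of dimension at most*

$$\exp\big(C\log^2(2K)\log^3(2NS/\eta)\big),$$

*whose expected one-step total variation error, averaged over the first $RK$ steps, is at most $\eta$ for every integer $R\ge1$.*

*Proof.* See Appendix A.3. ∎

### 5.2 Linear Filters for Action-Controlled HMMs

The same filter tracks the belief when the transitions depend on actions.

**Theorem 5.6.** *For every action-controlled HMM with $N$ states, every horizon $K$, and every $\eta\in(0,1)$, there is a random linear recurrent memory of dimension at most*

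$$\exp\big(C\log^2(2K)\log^3(2NK/\eta)\big)$$

*with the following property. For every policy chosen independently of the memory,*

$$
\mathbb E\sum_{k=1}^K\mathrm{TV}\big(\alpha_k,\ \mathrm{softmax}(W_kz_k)\big)\le\eta,
$$

*where the expectation is over the memory and the trajectory.*

*Proof.* Take $\zeta=\eta/(5K^2N)$. For each $k$, replace the last alphabet by $[S]\times[N]$ and the last matrix by $G_k(a,y)\,\mathrm{diag}\{u_x\}$. Conditions (2) still hold. The likelihood of the extended word $(o_{1:k},x)$ is $p(o_{1:k})\,\alpha_k(x)$, and its policy weight is $\sigma(o_{1:k})$.

Let $F_k$ be the RLF of this model. Placing the $N$ final columns $X_k(o_k,x)$ side by side shows that $(F_k(o_{1:k},x))_{x\in[N]}$ is the state of a linear recursion. Its dimension is at most the larger of $N$ and the width of $F_k$. We run the $K$ recursions together and let $W_k$ select the $k$-th one.

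Now apply (1) and Lemma 5.2 as in (11), with the weights $\sigma(o_{1:k})$ and a union bound over $x\in[N]$. The expected error at step $k$ is at most $Nk\zeta+4kN\zeta\le\eta/K$. ∎

## 6. Lower Bound

The forward recursion has dimension $N$ at every horizon. The following example shows that a logit recursion cannot achieve this, or even a dimension polynomial in $N$ and $\log K$.

Consider an HMM that emits independent blocks of $2n+1$ signs. In each block it chooses a hidden index $i\in[n]$ uniformly and emits two independent uniform strings $\mathsf a,\mathsf b\in\{\pm1\}^n$. It then emits $+1$ with probability $\frac12+\frac14\mathsf a_i\mathsf b_i$, and $-1$ otherwise. With time-dependent transitions, it only needs to remember $i$ and one sign, so $N=2n$.

**Theorem 6.1.** *Let $\eta\in(0,1/2]$ and suppose that $\lfloor K/(2n+1)\rfloor\ge3\eta\,2^{18n}$. Every ISAN within total variation distance $\eta$ of the first $K$ tokens of this HMM has dimension at least $2^{n-1}$.*

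*Proof.* See Appendix B. ∎

Taking $\eta=1/2$ and $n=\lfloor\frac1{19}\log_2K\rfloor$ gives dimension at least $K^{1/20}$ for large $K$. Together with Theorem 5.3, this shows that the worst-case dimension $H^\star$ over HMMs with $N,S\le K$, at any error $\eta\in[1/K,1/2]$, satisfies

$$
\tfrac1{20}\log K\le\log H^\star\le C\log^5K
$$

for all large $K$.

## 7. Discussion and Limitations

Our bounds rule out an exponential cost, but they do not decide whether a polynomial dimension is always enough. We have not tried to optimize the power of the logarithm.

The construction establishes expressivity in exact arithmetic. It relies on cancellations, and its logits can be very large on the rare words where a probe fails. For this reason we obtain total variation bounds, but no bound on $\mathrm{KL}(P\|Q)$ or on the average logit error used by Golowich et al. (2025b). In particular, we do not claim that their learning guarantee applies to HMMs.

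The particle representation also uses the nonnegativity of the matrices $G_k$. It does not cover low-rank distributions that have only signed realizations.

## 8. Conclusions

Every HMM has quasi-polynomial logit rank, up to an inverse-polynomial error in total variation, and some HMMs with logarithmically many states need a rank polynomial in the horizon. The proof rests on the fact that nonlinear functions commute with deterministic selections. This fact was previously used for models with deterministic transitions. Resampling makes it available for arbitrary ones.

## Impact Statement

This work is a theoretical comparison of two classes of sequence models. We do not foresee direct societal effects.

## A. Proofs for Section 5

### A.1 Main Lemmas

For a node $v$ and a word $o$ on its interval, let $G_v(o)$ be the ordered product of the matrices $G_t(o_t)$ below $v$. Let $\widehat G_v(o)=\mathsf G(\xi_v)$ if $v$ succeeds on $o$, and $\widehat G_v(o)=0$ otherwise.

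The matrix that $v$ resamples is denoted by $Y_v$. Thus $Y_v=G_v$ at a leaf, and $Y_v=\widehat G_{v_1}\widehat G_{v_2}$ at an internal node.

**Lemma A.1.** *Fix a word and a node $v$, and condition on all random choices strictly below $v$. If $v$ is internal and both children succeed, then $v$ fails with probability at most $\zeta$. In all cases,*

$$
\mathbb E\,\widehat G_v\le Y_v\ \text{ entrywise},\qquad \mathbb E\,|\widehat G_v-Y_v|\le2\zeta\,|Y_v| . \tag{12}
$$

*Proof.* Suppose first that $v$ is a leaf. The claim is trivial if $Y_v=0$. Otherwise, $\widehat G_v/|Y_v|$ is the empirical law of $m$ samples from a distribution $q$ on $N^2$ points. It is unbiased, and its expected $\ell_1$ error is at most

$$\sum_{x,x'}\sqrt{q(x,x')/m}\le N/\sqrt m\le\zeta.$$

Now let $v$ be internal. If a child fails, then $\widehat G_v=Y_v=0$. Otherwise, both child states are valid, so $b$ is a $0/1$ vector with $n\triangleq|b|\le B^2\le2^J$. By Lemma 5.1, the probe is inaccurate with probability at most $2Je^{-\kappa/35}$.

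Condition on an accurate probe, and write $\rho=\rho_{s^\star}$. By (7),

$$
n\rho\le4\kappa m,\qquad\text{and}\qquad n\rho\ge\kappa m/2\ge m\ \text{ if }\rho<1, \tag{13}
$$

where we used that $\rho<1$ implies $s^\star\ge1$.

The number of kept pairs is binomial with mean $n\rho$. By Lemma A.3, it is at most $(5n\rho+\kappa)/4\le B$, except with probability $2e^{-\kappa/35}$. If at most $B$ pairs are kept, two of them share a label with probability at most $B^2/(2M)\le\zeta/2$. Outside these events the new state is valid. By (5), the total failure probability is at most $\zeta$.

For the error bound, let $n_{xx'}$ count the pairs $\omega$ with $b_\omega=1$ that start at $x$ and end at $x'$. Then $Y_v[x,x']=e^{w+w'}n_{xx'}$. Given an accurate probe, the state produced by (8) represents a matrix $\widetilde G$ whose entries are distributed as $e^{w+w'}\rho^{-1}\,\mathrm{Bin}(n_{xx'},\rho)$. Thus $\widetilde G$ has mean $Y_v$. Since $\widehat G_v$ is either $\widetilde G$ or zero, the first part of (12) follows.

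If $\rho=1$, then $\widetilde G=Y_v$. If $\rho<1$, then

$$
\mathbb E|\widetilde G-Y_v|
\overset{(a)}\le e^{w+w'}\sum_{x,x'}\sqrt{\frac{n_{xx'}}\rho}
\overset{(b)}\le e^{w+w'}N\sqrt{\frac n\rho}
=\frac{N|Y_v|}{\sqrt{n\rho}}
\overset{(c)}\le\zeta|Y_v|,
$$

where $(a)$ bounds each mean absolute deviation by the standard deviation, $(b)$ is the Cauchy–Schwarz inequality, and $(c)$ uses (13). A failure causes error $|Y_v|$ and has probability at most $\zeta$. Adding the two contributions proves (12). ∎

The next lemma shows that these local errors add along the tree. For a random matrix-valued function $X$ of the words on an interval, define

$$
\|X\|\triangleq\sup_\sigma\max_x\sum_o\sigma(o)\sum_{x'}\mathbb E\,\big|X(o)[x,x']\big|,
$$

where $\sigma$ ranges over policies on that interval.

**Lemma A.2.** *If $v$ has $\ell$ leaves below it, then $\|\widehat G_v\|\le1$ and $\|\widehat G_v-G_v\|\le2(2\ell-1)N\zeta$.*

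*Proof.* The quantity $\|\cdot\|$ satisfies the triangle inequality. We first show that it is submultiplicative.

Let $X,X'$ be independent and defined on adjacent intervals. A policy on the union factors as $\sigma(oo')=\sigma(o)\sigma_o(o')$, where each $\sigma_o$ is a policy on the second interval. Therefore

$$
\begin{aligned}
&\sum_{o,o'}\sigma(oo')\sum_{x''}\mathbb E\big|(X(o)X'(o'))[x,x'']\big|\\
&\qquad\le\sum_{o,x'}\sigma(o)\,\mathbb E\big|X(o)[x,x']\big|\sum_{o',x''}\sigma_o(o')\,\mathbb E\big|X'(o')[x',x'']\big|
\ \le\ \|X\|\,\|X'\| .
\end{aligned}
$$

By (2), it follows that $\|G_v\|\le1$. The two subtrees of a node use independent randomness, so the first part of (12) gives $\|\widehat G_v\|\le\|Y_v\|\le1$ by induction. The second part gives

$$
\|\widehat G_v-Y_v\|\le2\zeta\sup_\sigma\sum_o\sigma(o)\,\mathbb E|Y_v(o)|\le2\zeta N\|Y_v\|\le2N\zeta .
$$

This proves the claim at a leaf. At an internal node,

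$$
\widehat G_v-G_v=(\widehat G_v-Y_v)+(\widehat G_{v_1}-G_{v_1})\widehat G_{v_2}+G_{v_1}(\widehat G_{v_2}-G_{v_2}).
$$

The error at $v$ is therefore at most $2N\zeta$ plus the errors at its two children. The subtree has $2\ell-1$ nodes, which completes the proof. ∎

**Proof of Lemma 5.2.**

*Part 1.* The readout (9) has degree at most $D+5\kappa\le2D$. Theorem 4.2 bounds the width by $(d+1)^{h(h+2)D}$. Here $h=O(\log 2k)$, $D=O(\log^2(N/\zeta))$, and $\log(d+1)=O(\log(N/\zeta))$.

*Part 2.* If the root fails, then some internal node fails although both of its children succeed. By Lemma A.1, this has probability at most $(k-1)\zeta$. If the root succeeds, its count vector is a $0/1$ vector with at most $B\le 2^J$ ones. By Lemma 5.1 and (5), the readout probe is then inaccurate with probability at most $\zeta$.

*Part 3.* On $\mathcal E(o)$, the root is deterministic. Let $(w,c)$ be its state, and put $n=|c|$ and $\widehat p(o)=|\widehat G_{\rm root}(o)|$. On this event, $\widehat p(o)=e^wn$, and Theorem 4.2 gives

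$$
F_k(o)=w+\psi_{s^\star}(n),
$$

where $s^\star$ is selected by the readout probe. There are three cases.

- If $s^\star=0$ and $n\ge1$, then $n\le4\kappa$ by (7). Hence $e^{F_k(o)}=\widehat p(o)$.
- If $s^\star\ge1$, then $1-n/(4\kappa2^{s^\star})\in[0,7/8]$ by (7). The Taylor series of the logarithm and (5) give
$$
|\psi_{s^\star}(n)-\log n|\le\sum_{i>5\kappa}\frac{(7/8)^i}{i}\le e^{-\kappa/2}\le\zeta/2 .
$$
Hence $|e^{F_k(o)}-\widehat p(o)|\le\zeta\,\widehat p(o)$.
- If $n=0$, then $s^\star=0$ and $\widehat p(o)=0$. Each leaf contributes at most $\log N$ to $w$, and each internal node at most $J$. Hence $e^{F_k(o)}=e^{w-\Gamma}\le\zeta/\prod_t\#\mathcal Y_t$.

Both $G_{\rm root}$ and $\widehat G_{\rm root}$ vanish outside their first row. Lemma A.2 therefore gives

$$
\sum_o\sigma(o)\,\mathbb E\,\widehat p(o)\le1,\qquad
\sum_o\sigma(o)\,\mathbb E\,|\widehat p(o)-p(o)|\le(4k-2)N\zeta .
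$$

Since $\sum_o\sigma(o)=\prod_t\#\mathcal Y_t$, the sum in Part 3 is at most $\zeta+\zeta+(4k-2)N\zeta\le4kN\zeta$. ∎

### A.2 Supporting Lemmas

**Lemma A.3.** *A binomial variable $Z$ with mean $\mu$ satisfies*

$$
\frac{3\mu-\kappa}4\le Z\le\frac{5\mu+\kappa}4
$$

*with probability at least $1-2e^{-\kappa/35}$.*

*Proof.* Bernstein's inequality states that $\mathbb P[|Z-\mu|>t]\le2\exp\big(-t^2/(2\mu+2t/3)\big)$. Take $t=(\mu+\kappa)/4$. Then $\mu\le4t$, so

$$t^2/(2\mu+2t/3)\ge3t/26\ge\kappa/35.\qquad∎$$

**Proof of Lemma 5.1.** Each $n_s=n_s(b)$ is binomial with mean $\mu_s=|b|2^{-s}$, and $n_0=\mu_0$. With probability at least $1-2Je^{-\kappa/35}$, the bounds of Lemma A.3 hold for all $s=0,\dots,J$. We work on this event.

Let $s^\star$ be the largest $s\in[J]$ with $n_s\ge\kappa$, or $0$ if there is none. Since $\mu_J\le1$, we have $n_J\le(5+\kappa)/4<\kappa$, so $s^\star<J$.

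From $n_{s^\star+1}<\kappa$ we obtain $\mu_{s^\star+1}<5\kappa/3$. Consequently,

$$
\mu_{s^\star}<10\kappa/3\le4\kappa,\qquad n_{s^\star}\le(5\mu_{s^\star}+\kappa)/4<5\kappa .
$$

If $s^\star\ge1$, then $n_{s^\star}\ge\kappa$ gives $\mu_{s^\star}\ge3\kappa/5$. This proves (7).

It remains to evaluate the selectors (6).

- For $s>s^\star$, we have $n_s<\kappa$, so the factor $1-\chi(n_s)$ vanishes.
- For $s<s^\star$, the product contains $\chi(n_{s^\star})$, which vanishes because $\kappa\le n_{s^\star}\le5\kappa$.
- For $s=s^\star$, every factor equals one.

Thus $(\varphi_s(b))_s=u_{s^\star}$. ∎

### A.3 Proof of Corollary 5.5

Let $P_\alpha$ be the law of $K$ tokens when the initial state has law $\alpha$, and let $P_{\rm u}$ correspond to the uniform initial law. Let $Q$ be the ISAN of Theorem 5.3 for $P_{\rm u}$, with error $\eta/(2N)$. We restart $Q$ every $K$ steps.

This can be done with time-independent matrices, using states of the form $u_j\otimes(1,z)$ for $j=0,\dots,K-1$. On reading $y$, apply the linear map

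$$
u_j\otimes(\beta,z)\mapsto
\begin{cases}
u_{j+1}\otimes(\beta,\,A_{j+1}(y)z),& j<K-1,\\
u_0\otimes(\beta,\,\beta z_0),& j=K-1 .
\end{cases}
$$

The readout maps $u_j\otimes(\beta,z)$ to $W_jz$. The dimension is $K(H+1)$. It satisfies the stated bound because $K$ is at most polynomial in $N/\eta$.

Given the tokens before a block, that block has law $P_\alpha$, where $\alpha$ is the current belief. We have $P_\alpha\le NP_{\rm u}$ pointwise, so $\mathrm{KL}(P_\alpha\|P_{\rm u})\le\log N$. The chain rule, Pinsker's inequality, and Jensen's inequality give

$$
\frac1K\sum_{k=1}^K\mathbb E_{P_\alpha}\mathrm{TV}\big(P_\alpha(\cdot\mid y_{1:k-1}),P_{\rm u}(\cdot\mid y_{1:k-1})\big)\le\sqrt{\frac{\log N}{2K}}\le\frac\eta2 .
$$

By (10) and $P_\alpha\le NP_{\rm u}$, the expected one-step distances between $P_{\rm u}$ and $Q$ sum to at most $\eta/2$ under $P_\alpha$. The triangle inequality bounds the average error on each block by $\eta$. ∎

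## B. Proof for Section 6

**Proof of Theorem 6.1.** Given $\mathsf a$ and $\mathsf b$, the hidden index is still uniform. The last token of a block therefore equals $+1$ with probability $\frac12+\frac{\langle\mathsf a,\mathsf b\rangle}{4n}\in[\frac14,\frac34]$. Its log-odds are

$$
L(\mathsf a,\mathsf b)=2\operatorname{artanh}\frac{\langle\mathsf a,\mathsf b\rangle}{2n}=\sum_{j\text{ odd}}\frac2j\Big(\frac{\langle\mathsf a,\mathsf b\rangle}{2n}\Big)^j .
$$

This function depends only on the coordinatewise product of $\mathsf a$ and $\mathsf b$. The eigenvalues of the symmetric matrix $L$ are thus $2^n$ times its Fourier coefficients.

Every term of the series has nonnegative Fourier coefficients. For a subset of odd size $j$, the $j$-th term alone contributes

$$
\frac2j\cdot\frac{j!}{(2n)^j}\ge\frac2n\cdot\frac{n!}{(2n)^n}\ge\delta,\qquad\delta\triangleq\frac{(2e)^{-n}}n .
$$

Hence $L$ has $2^{n-1}$ singular values of size at least $2^n\delta$. Any matrix of rank below $2^{n-1}$ differs from $L$ by at least $2^n\delta$ in operator norm, and so by at least $\delta$ in some entry.

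Suppose that an ISAN $Q$ has dimension $H<2^{n-1}$, and fix any history of complete blocks. The log-odds of $Q$ for the last token of the next block form a matrix in $(\mathsf a,\mathsf b)$. This matrix has rank at most $H$, because it factors through the memory reached after reading $\mathsf a$. Some pair $(\mathsf a,\mathsf b)$ therefore has a log-odds error of at least $\delta$.

The logistic function has derivative at least $1/8$ on $[-\log3-\delta,\ \log3+\delta]$. At this pair, the two conditional probabilities consequently differ by at least $\delta/8$. The pair has probability $4^{-n}$ under the HMM. By (1), the two conditional laws of the block have total variation distance at least

$$
\frac12\cdot4^{-n}\cdot\frac\delta8=\frac{(8e)^{-n}}{16n}\ge2^{-9n}.
$$

The Bhattacharyya coefficient $\mathrm{BC}(P,Q)=\sum\sqrt{PQ}$ satisfies $1-\mathrm{TV}\le\mathrm{BC}\le\sqrt{1-\mathrm{TV}^2}$. After every history, the coefficient of the next block is thus at most $\exp(-2^{-18n}/2)$.

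Let $R=\lfloor K/(2n+1)\rfloor$. Discarding the tokens after the first $R$ blocks cannot increase the distance. Summing out these blocks from last to first gives

$$
\mathrm{TV}(P,Q)\ge1-\exp\big(-R\,2^{-18n}/2\big)\overset{(a)}\ge1-e^{-3\eta/2}\overset{(b)}>\eta,
$$

where $(a)$ is the assumption on $R$, and $(b)$ holds for $0<\eta\le1/2$. Hence no ISAN of dimension below $2^{n-1}$ has error at most $\eta$. ∎
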